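\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Area}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{Pseudospectral Concentration for Arbitrary Matrices\\ under Complex Gaussian Sampling of Any Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudospectra are often pictured by plotting the eigenvalues of randomly perturbed copies of a matrix. Gai and Shi proposed that, for rank-$1$ perturbations of certain structured $d\times d$ matrices, these eigenvalues concentrate at the scale $1/\sqrt d$, and they asked for a quantitative theory of higher ranks. We prove that this scale is valid, in the root-mean-square sense, for every bounded matrix and for complex Gaussian sampling of every rank. First, we give an explicit deterministic measure, computed from the singular values of $zI-A$, and show that the expected total squared distance needed to transport the $d$ sampled eigenvalues onto it is at most a universal constant times an averaged area of the Frobenius-norm pseudospectrum. There is no assumption on the matrix or the noise level, and no logarithmic loss. Next, we obtain a necessary and sufficient condition for two ranks to give asymptotically the same spectrum, when the matrix and the noise scale stay bounded. The nilpotent Jordan block shows that our bound is sharp, and that uniform concentration of all eigenvalues is false. Finally, for $d\ge3$ we extend the bound to normalized full-rank sampling and to sums of at most $d$ normalized rank-$1$ samples. The proof combines a martingale inequality in Wasserstein space with an exact formula for the expected logarithmic determinant of a shifted Gaussian matrix.
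\end{abstract}

\section{Introduction}
\label{sec:intro}

The eigenvalues of a nonnormal matrix can move far under a small perturbation, and the pseudospectrum $\sigma_\epsilon(A)=\{z:\|(zI-A)^{-1}\|\ge1/\epsilon\}$ records where they can go. The cheapest way to explore it is to plot the eigenvalues of $A+E$ for a few random matrices $E$~\cite[Section 39]{TE}. Such a plot raises two questions. How much does it change from one sample to the next? Which deterministic object does it show?

Gai and Shi~\cite{GS} studied these questions for rank-$1$ perturbations of normal matrices, Jordan blocks and triangular Toeplitz matrices. In each case they arrived at a concentration radius $\delta_d\sim1/\sqrt d$. They also reported that low-rank and full-rank samples look much like rank-$1$ samples, and proposed a quantitative theory of them as an open problem. We treat all matrices $A\in\C^{d\times d}$ and the following samplers.\footnote{We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\dagger$ for the conjugate transpose. A standard Gaussian vector or matrix has i.i.d.\ $\mathcal{CN}(0,1)$ entries. The letters $C,c$ denote positive universal constants, which may change from line to line.} Let $\pmb u_j,\pmb v_j\in\C^d$ and $G\in\C^{d\times d}$ be independent and standard Gaussian.

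\begin{itemize}
\item[1.] \textbf{Gaussian sampling.} For $\tau>0$ and $m=1,2,\ldots$, let
\begin{equation}\label{eq:gauss}
E_m=\frac{\tau}{\sqrt m}\sum_{j=1}^m\pmb u_j\pmb v_j^\dagger,\qquad E_\infty=\tau G .
\end{equation}
Every entry has variance $\tau^2$, whatever the rank.
\item[2.] \textbf{Normalized sampling.} These are the samplers of~\cite{GS}. For $\epsilon>0$ and $1\le m\le d$, let
\begin{equation}\label{eq:norm}
\widehat E_m=\epsilon\sum_{j=1}^m\frac{\pmb u_j\pmb v_j^\dagger}{\|\pmb u_j\|\|\pmb v_j\|}\quad\Big(\tau:=\frac{\epsilon\sqrt m}{d}\Big),\qquad
\widehat E_\infty=\epsilon\frac{G}{\|G\|}\quad\Big(\tau:=\frac{\epsilon}{2\sqrt d}\Big).
\end{equation}
\end{itemize}

\subsection{Matching distance and the Frobenius pseudospectrum}

Let $\mu_X=\sum_{i=1}^d\delta_{\lambda_i(X)}$ be the eigenvalue counting measure of $X$. Its mass is $d$. For two measures of equal mass, let $\W^2(\mu,\nu)$ be the least value of $\int|x-y|^2$ over their couplings. Thus
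\[
\W^2(\mu_X,\mu_{X'})=\min_{\pi\in S_d}\sum_{i=1}^d|\lambda_i(X)-\lambda_{\pi(i)}(X')|^2 .
\]
For normal matrices, the Hoffman--Wielandt inequality bounds this sum by $\|X-X'\|_F^2$. For sampled nonnormal matrices we shall bound it by an area. Put
\[
R(z)=(zI-A)^{-1},\qquad a(z)=\tau^2\|R(z)\|_F^2,\qquad \Sigma_\tau(A)=\{z\in\C:a(z)\ge1\},
\]
with $a=\infty$ on the spectrum $\sigma(A)$. The Frobenius pseudospectrum $\Sigma_\tau(A)$ lies between $\sigma_\tau(A)$ and $\sigma_{\tau\sqrt d}(A)$. Its averaged area is
\begin{equation}\label{eq:area}
\Area_\tau(A):=\int_\C\min\{1,a(z)^2\}\,d^2z=\int_1^\infty\operatorname{Area}\big(\Sigma_{s\tau}(A)\big)\frac{4\,ds}{s^5}\le\pi\big(\|A\|+\tau\sqrt{2d}\,\big)^2 .
\end{equation}
The inequality follows by integrating $a(z)\le\tau^2d/(|z|-\|A\|)^2$, valid for $|z|>\|A\|$. Note that $\tau\sqrt d\le\epsilon$ for every sampler in~\eqref{eq:norm}.

\subsection{The deterministic law behind a sample}

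With $H_z=(zI-A)^\dagger(zI-A)$, define
\begin{align}
\Phi_m(z)&=\sup_{t\ge0}\ \inf_{s>0}\Big[\log\det(H_z+\tau^2ts\,I)-t+m(s-1-\log s)\Big],\label{eq:Phi}\\
\Phi_\infty(z)&=\sup_{t\ge0}\Big[\log\det(H_z+\tau^2t\,I)-t\Big],\qquad\qquad \nu_m=\frac1{4\pi}\Delta\Phi_m\quad(1\le m\le\infty).\notag
\end{align}
Each $\nu_m$ is a positive measure of mass $d$ supported in $\Sigma_\tau(A)$ (Lemma~\ref{lem:nu}). Our main result is the inequality
\begin{equation}\label{eq:main}
\boxed{\ \E\,\W^2(\mu_{A+E_m},\nu_m)\le C\,\Area_\tau(A)\ }
\end{equation}
for all $d$, $A$, $\tau$ and $1\le m\le\infty$. The left side is a sum over all $d$ eigenvalues. The root-mean-square displacement of one eigenvalue is therefore at most of order $\sqrt{\Area_\tau(A)/d}$, the spacing of $d$ points spread evenly over that area. The conditioning of the eigenvalues does not enter in any other way.

Earlier work deals mostly with full-rank noise. Limiting eigenvalue distributions under small noise were obtained in~\cite{Sn,GWZ,BPZ}. Vogel and Zeitouni~\cite{VZ} gave a deterministic equivalent for the logarithmic potential, and Sarapin~\cite{Sa} treated general deformations of the Ginibre ensemble. The measure $\nu_\infty/d$ is a known object: it is the Brown measure of $A$ plus a free circular element~\cite{Zh}. We do not use this fact.

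The closest results on matching distances concern particular matrices. O'Rourke and Wood~\cite{OW} paired the eigenvalues of perturbed Jordan and banded Toeplitz matrices with deterministic points, with mean error $d^{-\kappa}$ for some $\kappa>0$. For $A=0$ and Ginibre noise, the optimal rate $d^{-1/2}$ is due to Prod'homme~\cite{Pr} for quadratic cost and to Jalowy~\cite{Ja} for linear cost. See also~\cite{GA} for random normal matrices and~\cite{ST} for zeros of the Gaussian entire function. Several of these papers allow non-Gaussian noise, which we do not. We know of no earlier bound of the form~\eqref{eq:main} for general $A$, even in rank one.

\subsection{A key observation: eigenvalue motion is paid for by area}

Let $\lambda_j(w)$ be the eigenvalues of $A+wE$ for complex $w$. The Jacobian of a holomorphic map is the squared modulus of its derivative. Hence, for a region $\Omega$,
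\[
\int_\Omega\sum_j|\lambda_j'(w)|^2\,d^2w=\int_\C\#\{w\in\Omega:\det(zI-A-wE)=0\}\,d^2z .
\]
If $E$ has rank one, the determinant is affine in $w$ and the count is at most $1$. The total squared velocity is then bounded by the area that the eigenvalues sweep out. This is the classical length--area principle. A related link between squared eigenvalue condition numbers and pseudospectral area is used in~\cite{BKMS}.

In rank $m$ the count can be $m$, and most of the motion is wasted, because eigenvalues merely trade places. To remove this loss, we reveal the noise in stages and transport the \emph{conditional mean} of the spectrum. The cost of one stage is controlled by the complex Hessian of an expected logarithmic determinant. An exact formula shows that these costs have a bounded sum, and a martingale inequality allows us to add them.

\subsection{Overview of contributions and organization}

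\begin{itemize}
\item[(\textbf{I})] We prove a martingale inequality for $\W$ (Lemma~\ref{lem:mart}) and an exact formula for $\E\log|\det(M+G)|^2$ (Lemma~\ref{lem:logdet}). They give an area bound for the spectral fluctuations of $A+B_1GB_2$, for arbitrary deterministic $A,B_1,B_2$ (Theorem~\ref{thm:struct}).

\item[(\textbf{II})] We prove~\eqref{eq:main} for Gaussian sampling (Theorem~\ref{thm:main}). For bounded $\|A\|+\tau\sqrt d$, we determine when two ranks produce asymptotically the same spectrum (Corollary~\ref{cor:ranks}). Proposition~\ref{prop:jordan} shows that~\eqref{eq:main} is sharp for every fixed rank. It also shows that the inclusion of the \emph{whole} spectrum in a thin annulus, stated in~\cite[Theorem 4.4]{GS}, cannot hold. The scale proposed there survives in the mean-square sense.

\item[(\textbf{III})] We prove~\eqref{eq:main} for the normalized samplers~\eqref{eq:norm}, when $d\ge3$ and either $m\le d$ or $m=\infty$ (Theorem~\ref{thm:normalized}).
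\end{itemize}

Section~\ref{sec:prelim} collects the tools. Sections~\ref{sec:struct}, \ref{sec:rank} and~\ref{sec:normalized} establish (I), (II) and (III), and Section~\ref{sec:conclusion} lists open questions. The two lemmas in (I) are proved in the appendices.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Determinant identities}

Let $e_k(\cdot)$ denote the $k$-th elementary symmetric function of a vector, or of the eigenvalues of a matrix. By the Cauchy--Binet formula,
\[
\det(I-RE)=\sum_{k=0}^d(-1)^kc_k,\qquad c_k=\sum_{|\alpha|=|\beta|=k}\det R_{\alpha\beta}\,\det E_{\beta\alpha}.
\]
Suppose that the law of $E$ is invariant under left and right multiplication by unitary matrices, and that its minors are square integrable. Diagonal unitaries show that distinct minors are orthogonal. Permutations show that all $k\times k$ minors have the same second moment $\omega_k$. Hence the $c_k$ are orthogonal, and
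\begin{equation}\label{eq:minors}
\E|c_k|^2=\omega_k\,e_k(R^\dagger R),\qquad \omega_k=\binom dk^{-2}\E\|{\wedge^kE}\|_F^2 .
\end{equation}
For $E_\infty$ we have $\omega_k=k!\,\tau^{2k}$. For $E_m$ we have $\omega_k=\binom mk m^{-k}(k!)^2\tau^{2k}\le k!\,\tau^{2k}$. In particular, for every square matrix $N$,
\begin{equation}\label{eq:second}
\E|\det(N+G)|^2=\int_0^\infty e^{-t}\det(N^\dagger N+tI)\,dt .
\end{equation}

Next, let $\Theta\in\C^{q\times p}$ have rank $n$ and reduced singular value decomposition $P_1\Lambda P_2^\dagger$. For $Y\in\C^{p\times q}$,
\begin{equation}\label{eq:svd}
\det(I-\Theta Y)=\det\Lambda\cdot\det(\Lambda^{-1}-P_2^\dagger YP_1).
\end{equation}
The map $Y\mapsto P_2^\dagger YP_1$ is a co-isometry onto $\C^{n\times n}$, so it sends a standard Gaussian matrix to a standard Gaussian matrix.

\subsection{Tools from complex analysis and optimal transport}

We have $\mu_X=\frac1{4\pi}\Delta\log|\det(zI-X)|^2$, where $\Delta=4\partial_z\bar\partial_z$. The \emph{Levi matrix} of a smooth real function $\phi$ on $\C^N$ is $(\partial_i\bar\partial_j\phi)$. It is positive semidefinite if $\phi$ is plurisubharmonic. We use two classical facts.
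\begin{itemize}
\item If $\phi(z,\zeta)$ is plurisubharmonic on $\C^2$ and independent of $\Im\zeta$, then $\inf_\zeta\phi(z,\zeta)$ is subharmonic or identically $-\infty$ (Kiselman's minimum principle~\cite{Ki}).
\item The supremum of a family of subharmonic functions that is locally uniformly bounded above agrees almost everywhere with a subharmonic function~\cite[Section 3.4]{Ra}.
\end{itemize}

The function $\W^2$ is convex and weakly lower semicontinuous. We also use the Benamou--Brenier inequality~\cite[Theorem 8.3.1]{AGS}. If a weakly continuous curve of positive densities $\varrho_\theta$, with equal masses and finite second moments, satisfies $\partial_\theta\varrho_\theta=\operatorname{div}F_\theta$, then
\begin{equation}\label{eq:BB}
\W^2(\varrho_0,\varrho_{\theta_1})\le\theta_1\int_0^{\theta_1}\!\!\int_\C\frac{|F_\theta|^2}{\varrho_\theta}\,d^2z\,d\theta .
\end{equation}

The next lemma is a planar case of Rio's inequality, which Bo{\l}botowski and Bouchitt\'e~\cite{BB} proved in all dimensions. In the plane it has a short proof.

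\begin{lemma}[Potentials Control Transport]\label{lem:pot}
Let $\phi_1,\phi_2$ be subharmonic with $h=\phi_2-\phi_1\in L^1(\C)$. Put $\mu_j=\frac1{4\pi}\Delta\phi_j$, and assume that $\mu_1$ has finite mass and finite second moment. Then $\W^2(\mu_1,\mu_2)\le\frac2\pi\int|h|$. If $h\ge0$, then $\mu_2$ dominates $\mu_1$ in convex order, and
\[
\W^2(\mu_1,\mu_2)\le\int|z|^2\,d(\mu_2-\mu_1)=\frac1\pi\int h .
\]
\end{lemma}

\begin{proof}
Let $f$ be smooth with bounded second derivatives, and let $\chi$ be a smooth cutoff equal to $1$ near $0$. The functions $f(z)\chi(z/n)$ have uniformly bounded Laplacians. Testing against them with $f=1$ and $f=|z|^2$ shows that $\mu_2$ has the mass of $\mu_1$ and a finite second moment. It then follows that $\int f\,d(\mu_2-\mu_1)=\frac1{4\pi}\int h\,\Delta f$ for all such $f$.

If $h\ge0$, this gives the convex order. Strassen's theorem~\cite{Str} provides a martingale coupling, whose quadratic cost is the difference of the second moments. In general, compare both measures with $\frac1{4\pi}\Delta\max(\phi_1,\phi_2)$. This gives $\sqrt\pi\,\W\le(\int h_+)^{1/2}+(\int h_-)^{1/2}$.
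\end{proof}

\subsection{Probabilistic facts}

A random variable $T$ with a log-concave density on $(0,\infty)$ satisfies~\cite{KPB}
\begin{equation}\label{eq:logconcave}
\E T^2\le2(\E T)^2 .
\end{equation}
For a standard Gaussian $d\times d$ matrix and $0<\delta\le1$, Ledoux and Rider~\cite{LR} proved that
\begin{equation}\label{eq:LR}
\Prob\big(\big|\|G\|^2/(4d)-1\big|\ge\delta\big)\le Ce^{-cd\delta^{3/2}} .
\end{equation}
If $\pmb u$ is uniform on the unit sphere of $\C^n$ and $P\succeq0$, then
\begin{equation}\label{eq:sphere}
\E(\pmb u^\dagger P\pmb u)^2=\frac{(\tr P)^2+\tr P^2}{n(n+1)}\le\frac{2(\tr P)^2}{n(n+1)} .
\end{equation}
Finally, we restate a formula of Gao, Smith and Clark in probabilistic terms. For a finite list $b$ of numbers $b_i\ge0$ and for $y>0$, let $N_b(y)$ be the sum of a Poisson variable of mean $y$ and Bernoulli variables of means $b_iy/(1+b_iy)$, all independent.

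\begin{lemma}[Gao--Smith--Clark~\cite{GSC}]\label{lem:GSC}
For independent standard Gaussian vectors $\pmb g,\pmb g_i\in\C^m$,
\[
\Prob\Big(\pmb g^\dagger\big(I+\textstyle\sum_ib_i\pmb g_i\pmb g_i^\dagger\big)^{-1}\pmb g>y\Big)=\Prob\big(N_b(y)<m\big).
\]
\end{lemma}

\section{Pseudospectral concentration for structured Gaussian noise}
\label{sec:struct}

Once the vectors $\pmb v_j$ are fixed, $E_m$ is a linear function of one Gaussian matrix. We therefore begin with perturbations of the form $B_1GB_2$.

\subsection{Two key inequalities}

The first inequality says that squared transport costs add along a martingale, as squared increments do in Hilbert space. It is close in spirit to the Markov type $2$ property of Wasserstein space~\cite{ANN}. Here, however, the martingale property refers to the linear structure of measures. The proof is in Appendix~\ref{app:mart}.

\begin{lemma}[Martingale Inequality]\label{lem:mart}
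Let $\rho_0,\rho_1,\ldots$ be random positive measures on $\C$, all of the same deterministic mass, adapted to a filtration $(\mathcal F_j)$. Assume that $\rho_0$ is deterministic with finite second moment, and that $\E[\rho_j\mid\mathcal F_{j-1}]=\rho_{j-1}$. Then
\[
\E\,\W^2(\rho_0,\rho_k)\le4\sum_{j=1}^k\E\,\W^2(\rho_{j-1},\rho_j).
\]
\end{lemma}

The second inequality is part (3) of the next lemma, which is proved in Appendix~\ref{app:logdet}.

\begin{lemma}[Expected Logarithmic Determinant]\label{lem:logdet}
For $M\in\C^{n\times n}$, let $\varphi(M)=\E\log|\det(M+G)|^2$, and let $L(M)$ be the Levi matrix of $\varphi$. Let $x_1,\ldots,x_n$ be the squared singular values of $M$, and put $\alpha=\sum_i1/x_i$.
\begin{itemize}
\item[(1)] With independent exponential variables $\xi_i$ of mean one,
\[
\varphi(M)=\E\max_{t\ge0}\Big[\sum_{i=1}^n\xi_i\log(x_i+t)-t\Big].
\]
\item[(2)] $\displaystyle 0\le\varphi(M)-\max_{t\ge0}\Big[\sum_i\log(x_i+t)-t\Big]\le\min\{1,2\alpha^2\}$.
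\item[(3)] $\|L(M)\|\cdot\tr L(M)\le2$.
\item[(4)] $\min\{1,\tr L(M)\}\le72\min\{1,\alpha^2\}$.
\end{itemize}
\end{lemma}

\subsection{Concentration behavior}

\begin{theorem}[Spectral Concentration, Structured Noise]\label{thm:struct}
Let $A\in\C^{d\times d}$, $B_1\in\C^{d\times p}$ and $B_2\in\C^{q\times d}$ be arbitrary. Let $G\in\C^{p\times q}$ be standard Gaussian, and put $X=A+B_1GB_2$. Then
\[
\E\,\W^2(\mu_X,\E\mu_X)\le C\int_\C\min\big\{1,\|B_2R(z)B_1\|_F^4\big\}\,d^2z .
\]
\end{theorem}

\begin{proof}
Let $G_1,G_2,\ldots$ be independent copies of $G$. Put $s_j=2^{-j}$ and $Y_j=\sum_{i=1}^j\sqrt{s_i}\,G_i$, with $Y_0=0$. We may take $G=\lim_jY_j$. With a further independent copy $G'$, define
\[
\phi_j(z,Y)=\E\log\big|\det\big(zI-A-B_1(Y+\sqrt{s_j}\,G')B_2\big)\big|^2,\qquad \rho_j[Y]=\tfrac1\pi\partial_z\bar\partial_z\phi_j(\cdot,Y).
\]
Then $\rho_j:=\rho_j[Y_j]=\E[\mu_X\mid G_1,\ldots,G_j]$ is a martingale starting at $\E\mu_X$. By continuity of eigenvalues, it converges weakly to $\mu_X$ almost surely. For $z\notin\sigma(A)$, let $L_j(z,Y)$ be the Levi matrix of $\phi_j(z,\cdot)$.

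\medskip\noindent(1) \textbf{The cost of one stage.} We claim that
\begin{equation}\label{eq:step}
\E\,\W^2(\rho_{j-1},\rho_j)\le\frac\pi4\int_\C\E\big[s_j\|L_j(z,Y_j)\|\big]\,d^2z .
\end{equation}
For $0\le\theta\le\pi/2$, put $Y(\theta)=Y_{j-1}+\sqrt{s_j}(G_j\cos\theta+G'\sin\theta)$. This matrix has the law of $Y_j$. Its derivative $\dot Y(\theta)$ is independent of it and has the law of $\sqrt{s_j}\,G$. Since $\rho_{j-1}$ is the average of $\rho_j[Y(\pi/2)]$ over $G'$, convexity bounds the left side of~\eqref{eq:step} by $\E\,\W^2(\rho_j[Y(0)],\rho_j[Y(\pi/2)])$.

Let $\phi$ be the convolution of $\phi_j$ in $z$ with a Gaussian kernel $\eta$. It is a Gaussian convolution, in all variables, of the logarithm of the squared modulus of a nonzero polynomial. Hence it is smooth and plurisubharmonic in $(z,Y)$. Put
\[
\varrho_\theta=\tfrac1\pi\partial_z\bar\partial_z\phi(\cdot,Y(\theta))=\rho_j[Y(\theta)]*\eta>0,\qquad
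F_\theta=\tfrac1\pi\sum_{k,l}\bar\partial_z\partial_{Y_{kl}}\phi(\cdot,Y(\theta))\,\dot Y_{kl}(\theta).
\]
Viewing $F_\theta$ as a planar vector field, we have $\partial_\theta\varrho_\theta=2\Re\,\partial_zF_\theta=\operatorname{div}F_\theta$. The Levi matrix of $\phi$ in $(z,Y)$ is positive semidefinite, and its $Y$-block is $L_j*\eta$. Therefore
\[
\sum_{k,l}|\bar\partial_z\partial_{Y_{kl}}\phi|^2\le(\partial_z\bar\partial_z\phi)\,\|L_j*\eta\| .
\]
Averaging over $\dot Y(\theta)$ gives $\E[\,|F_\theta|^2/\varrho_\theta\mid Y(\theta)]\le\frac{s_j}\pi\,\|L_j(\cdot,Y(\theta))\|*\eta$. Apply~\eqref{eq:BB} with $\theta_1=\pi/2$, and let $\eta$ shrink to a point mass. This proves~\eqref{eq:step}.

\medskip\noindent(2) \textbf{Summing the stages.} Fix $z\notin\sigma(A)$ and put $\Theta=B_2R(z)B_1$. Then
\[
\det(zI-A-B_1YB_2)=\det(zI-A)\det(I-\Theta Y).
\]
If $\Theta=0$, all the $L_j$ vanish. Otherwise~\eqref{eq:svd} shows that $s_jL_j(z,Y)$ has the same norm and trace as $L(M)$, where $M=s_j^{-1/2}(\Lambda^{-1}-P_2^\dagger YP_1)$. Put $D_j=s_j\tr L_j(z,Y_j)$ and $\chi(x)=x/(1+x)$. By Lemma~\ref{lem:logdet}(3),
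\[
s_j\|L_j(z,Y_j)\|\le\min\Big\{D_j,\frac2{D_j}\Big\}\le\frac{9D_j}{(1+D_j)(2+D_j)}=9\big[\chi(D_j)-\chi(D_j/2)\big].
\]
The identity $\phi_j(z,Y)=\E\,\phi_{j+1}(z,Y+\sqrt{s_{j+1}}\,G')$ gives $\E[D_{j+1}\mid Y_j]=D_j/2$. Since $\chi$ is concave, $\E\chi(D_{j+1})\le\E\chi(D_j/2)$. The sum therefore telescopes:
\[
\sum_{j\ge1}\E\big[s_j\|L_j(z,Y_j)\|\big]\le9\,\E\chi(D_1)\le9\min\{1,D_0\}\le C\min\{1,\|\Theta\|_F^4\}.
\]
The last step is Lemma~\ref{lem:logdet}(4) for $M=\Lambda^{-1}$, for which $\alpha=\|\Theta\|_F^2$. Integrate over $z$, and apply~\eqref{eq:step}, Lemma~\ref{lem:mart} and Fatou's lemma.
\end{proof}

\section{Pseudospectral concentration for rank-$m$ sampling}
\label{sec:rank}

For $z\notin\sigma(A)$, let $k_1,\ldots,k_d$ be the eigenvalues of $\tau^2R(z)R(z)^\dagger$, so that $a=\sum_ik_i$. Put $\Psi_m=\Phi_m-\log|\det(zI-A)|^2$. For finite $m$,
\[
\Psi_m=\sup_{t\ge0}\,[\mathcal I_m(t)-t],\qquad \mathcal I_m(t):=\inf_{s>0}\Big[\sum_i\log(1+tsk_i)+m(s-1-\log s)\Big].
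\]

\subsection{The mean logarithmic potential}

\begin{lemma}\label{lem:nu}
We have $0\le\Psi_1\le\Psi_2\le\cdots\le\Psi_\infty$, and $\Psi_\infty=0$ wherever $a\le1$. Each $\Phi_m$ agrees almost everywhere with a subharmonic function, and $\nu_m$ is a positive measure of mass $d$ supported in $\Sigma_\tau(A)$.
\end{lemma}

\begin{proof}
The chain of inequalities follows from the choices $t=0$ and $s=1$, and from $s-1-\log s\ge0$. Also $\sum_i\log(1+tk_i)\le ta$, so $\Psi_\infty=0$ if $a\le1$.

Put $s=|e^\zeta|^2$ in~\eqref{eq:Phi}. By Cauchy--Binet, the determinant is a sum of squared moduli of holomorphic functions of $(z,\zeta)$. Hence the bracket is plurisubharmonic and independent of $\Im\zeta$, and its infimum is subharmonic by Kiselman's principle. These functions are locally bounded above, uniformly in $t$, so $\Phi_m$ agrees almost everywhere with a subharmonic function. The same holds for $\Phi_\infty$. Finally, $\Phi_m=\log|\det(zI-A)|^2$ outside the compact set $\Sigma_\tau(A)\supset\sigma(A)$. This gives the mass and the support.
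\end{proof}

For finite $m$, write $E_m=\tau m^{-1/2}UV^\dagger$ with $U,V\in\C^{d\times m}$, and put
\[
S=\frac{\tau^2}{m}V^\dagger R(z)R(z)^\dagger V,\qquad f(t)=\log\det(I+tS)-t .
\]
The matrix $S$ has the law of $\frac1m\sum_ik_i\pmb g_i\pmb g_i^\dagger$ with independent standard Gaussian $\pmb g_i\in\C^m$. In particular,
\begin{equation}\label{eq:trS}
\E\tr S=a,\qquad \operatorname{Var}(\tr S)=\frac1m\sum_ik_i^2\le\frac{a^2}m .
\end{equation}

\begin{lemma}\label{lem:wishart}
For all $t\ge0$, we have $|\E\log\det(I+tS)-\mathcal I_m(t)|\le1$.
\end{lemma}

\begin{proof}
Let $\mathcal J(b)=\E\log\det(I+\sum_ib_i\pmb g_i\pmb g_i^\dagger)$. We need its value at $b_i=tk_i/m$. Let $b^{(i)}$ be the list $b$ without $b_i$. By the Sherman--Morrison formula and Lemma~\ref{lem:GSC},
\[
\partial_{b_i}\mathcal J=\int_0^\infty\frac{\Prob(N_{b^{(i)}}(y)<m)}{(1+b_iy)^2}\,dy=\int_0^\infty\partial_{b_i}\E\min\{N_b(y),m\}\,\frac{dy}y .
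\]
Hence
\begin{equation}\label{eq:J}
\mathcal J(b)=\int_0^\infty\big[\E\min\{N_b(y),m\}-\E\min\{N_0(y),m\}\big]\frac{dy}y .
\end{equation}
Put $K_b(y)=y+\sum_i\log(1+b_iy)$. The mean $\E N_b(y)=yK_b'(y)$ is increasing and equals $m$ at a single point $y_b$. For $y_1\ge y_b$,
\[
\int_0^{y_1}\min\{\E N_b(y),m\}\frac{dy}y=\min_{y>0}\,[K_b(y)-m\log y]+m\log y_1 .
\]
Substituting $y=ms$, we see that moving both expectations in~\eqref{eq:J} inside the minima produces exactly $\mathcal I_m(t)$. Thus $\mathcal J(b)-\mathcal I_m(t)=\Gamma_0-\Gamma_b$, where
\[
\Gamma_b=\int_0^{y_b}\E(N_b(y)-m)_+\frac{dy}y+\int_{y_b}^\infty\E(m-N_b(y))_+\frac{dy}y\ \ge0 .
\]
Let $q_j=\Prob(N_b(y_b)=m+j)$. The generating function $\E\,\theta^{N_b(y)}=e^{K_b(\theta y)-K_b(y)}$ shows that
\[
\Prob\big(N_b(y_be^u)=m+j\big)=\frac{q_je^{ju}}{\sum_lq_le^{lu}}\le q_je^{ju}.
\]
Here the denominator is at least $1$ by Jensen's inequality, since $\sum_llq_l=0$. Integrating in $u$ gives $\Gamma_b\le\sum_{j\ne0}q_j\le1$. This holds for every $b$, including $b=0$.
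\end{proof}

\begin{lemma}\label{lem:swap}
We have $0\le\E\max_{t\ge0}f(t)-\max_{t\ge0}\E f(t)\le16\min\{1,a^2\}$.
\end{lemma}

\begin{proof}
The lower bound is clear. Let $t_0$ maximize the concave function $\E f$. Put $g=\tr S(I+t_0S)^{-1}$ and $\Omega=\max f-f(t_0)$. By concavity of the logarithm,
\[
f(t)-f(t_0)\le m\log\Big(1+\frac{(t-t_0)g}m\Big)-(t-t_0).
\]
Maximizing the right side gives
\begin{equation}\label{eq:Omega}
\Omega\le m\Big(\log g-1+\frac1g\Big)\le\frac{m(g-1)^2}g .
\end{equation}
If $g\le1$, then $f'(t_0)\le0$, and $f'\ge-1$ gives $\Omega\le t_0$.

Suppose first that $a\le1$. Then $t_0=0$ and $g=\tr S$. So $\Omega\le m(g-a)^2$, and $\E\Omega\le a^2$ by~\eqref{eq:trS}.

Now suppose that $a>1$. Then $\E g=1$ and $0<t_0=\E[t_0g]\le m$. If $m=1$, the two bounds give $\Omega\le1+g$, so $\E\Omega\le2$. Let $m\ge2$. Using~\eqref{eq:Omega} when $g\ge1/2$, and $\Omega\le m$ otherwise, we get $\E\Omega\le4m\operatorname{Var}g$.

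To bound the variance, put $Q=(I+t_0S)^{-1}$, so that $t_0g=\tr(I-Q)$. Deleting the $j$-th column of $V$ deletes the $j$-th row and column of $S$. By the Schur complement formula, this decreases $\tr(I-Q)$ by $1-(Q^2)_{jj}/Q_{jj}$, which lies in $[0,1-Q_{jj}]$. The law of $Q$ is invariant under unitary conjugation. The Efron--Stein inequality and~\eqref{eq:sphere} therefore give
\[
\operatorname{Var}(t_0g)\le\sum_{j=1}^m\E(1-Q_{jj})^2\le\frac2{m+1}\E(t_0g)^2 .
\]
Hence $\operatorname{Var}g\le2/(m-1)\le4/m$, and $\E\Omega\le16$.
\end{proof}

\begin{proposition}\label{prop:mean}
For $1\le m\le\infty$ and $z\notin\sigma(A)$,
\[
\big|\E\log|\det(zI-A-E_m)|^2-\Phi_m(z)\big|\le20\min\{1,a(z)^2\}.
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:svd} and Lemma~\ref{lem:logdet}(2), every deterministic $\Theta$ satisfies
\begin{equation}\label{eq:equiv}
0\le\E\log|\det(I-\Theta G)|^2-\max_{t\ge0}\big[\log\det(I+t\Theta\Theta^\dagger)-t\big]\le\min\{1,2\|\Theta\|_F^4\}.
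\end{equation}
For $m=\infty$, take $\Theta=\tau R(z)$. For finite $m$, condition on $V$ and take $\Theta=\tau m^{-1/2}V^\dagger R(z)$ and $G=U$. Then $\Theta\Theta^\dagger=S$. By~\eqref{eq:trS}, the quantity $\E\log|\det(I-RE_m)|^2$ is within $\min\{1,4a^2\}$ of $\E\max f$. Now apply Lemma~\ref{lem:swap}. If $a>1$, Lemma~\ref{lem:wishart} gives $|\max\E f-\Psi_m|\le1$. If $a\le1$, both $\max\E f$ and $\Psi_m$ vanish.
\end{proof}

\subsection{Concentration behavior}

\begin{theorem}[Spectral Concentration, Arbitrary Matrix and Rank]\label{thm:main}
There is a universal constant $C$ such that, for all $d\ge1$, $A\in\C^{d\times d}$, $\tau>0$ and $m\in\{1,2,\ldots,\infty\}$, the Gaussian sampler~\eqref{eq:gauss} satisfies
\[
\E\,\W^2(\mu_{A+E_m},\nu_m)\le C\,\Area_\tau(A).
\]
Consequently, there are deterministic points $\gamma_1,\ldots,\gamma_d$ with the following property. For each $\kappa\in(0,1)$, with probability at least $1-\kappa$, the eigenvalues of $A+E_m$ can be labeled so that
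\[
\Big(\frac1d\sum_{i=1}^d|\lambda_i-\gamma_i|^2\Big)^{1/2}\le\delta_d:=2\sqrt{\frac{C\,\Area_\tau(A)}{\kappa\,d}} .
\]
\end{theorem}

\begin{proof}
Write $\mu=\mu_{A+E_m}$. We first show that $\E\,\W^2(\mu,\E\mu)\le C\Area_\tau(A)$. For $m=\infty$, this is Theorem~\ref{thm:struct}.

For finite $m$, write $\mu=\mu(U,V)$ and let $U',V'$ be independent copies. Apply Theorem~\ref{thm:struct} conditionally on $V$, with $B_1=I$ and $B_2=\tau m^{-1/2}V^\dagger$. The triangle inequality and~\eqref{eq:trS} give
\[
\E\,\W^2\big(\mu(U,V),\mu(U',V)\big)\le C\int_\C\E\min\{1,(\tr S)^2\}\,d^2z\le C\Area_\tau(A).
\]
The same argument, conditionally on $U'$, compares $\mu(U',V)$ with $\mu(U',V')$. So two independent samples have expected squared distance at most $C\Area_\tau(A)$. By convexity, the same bound holds between $\mu$ and $\E\mu$.

Next, Lemma~\ref{lem:pot}, Lemma~\ref{lem:nu} and Proposition~\ref{prop:mean} give $\W^2(\E\mu,\nu_m)\le\frac{40}\pi\Area_\tau(A)$. This proves the first assertion. For the second, take as $\gamma_i$ the eigenvalues of any realization with $\W^2(\mu,\nu_m)\le C\Area_\tau(A)$, and use the triangle and Markov inequalities.
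\end{proof}

We can now decide when samples of different ranks agree.

\begin{corollary}[Comparison of Ranks]\label{cor:ranks}
Let $m\le m'\le\infty$, with the same $\tau$. Put $\mathcal D=\frac1\pi\int(\Phi_{m'}-\Phi_m)\,d^2z$ and $r=\|A\|+\tau\sqrt d$. Then $\nu_{m'}$ dominates $\nu_m$ in convex order, and
\[
\frac{\mathcal D^2}{4r^2d}\le\W^2(\nu_m,\nu_{m'})\le\mathcal D .
\]
Along any sequence with $d\to\infty$ and $r$ bounded, $\frac1d\E\,\W^2(\mu_{A+E_m},\mu_{A+E_{m'}})\to0$ if and only if $\mathcal D=o(d)$.
\end{corollary}

\begin{proof}
Lemmas~\ref{lem:pot} and~\ref{lem:nu} give the convex order, the upper bound, and $\mathcal D=\int|z|^2d(\nu_{m'}-\nu_m)$. Both measures are supported in $\{|z|\le r\}$, so this integral is at most $2r\sqrt d\,\W(\nu_m,\nu_{m'})$. The last assertion follows from Theorem~\ref{thm:main} and~\eqref{eq:area}.
\end{proof}

All ranks with the same $\tau$ thus have their laws inside the same set $\Sigma_\tau(A)$, but they may fill it differently. For example, let $J$ be the nilpotent Jordan block and $A=J^2$, with $d$ even and $\tau=1/d$. The adjugate of $zI-A$ is divisible by $z^{d/2}$, so a rank-$1$ perturbation leaves half of the eigenvalues at $0$. Under $E_\infty$, the limiting distribution lies on the unit circle~\cite{BPZ}.

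\subsection{Sharpness: the nilpotent Jordan block}

For full-rank noise, random eigenvalues inside the limiting curve are well known~\cite{BZ}. They occur in every rank.

\begin{proposition}\label{prop:jordan}
Fix $\epsilon>0$ and $1\le m\le\infty$, and put $\tau=\epsilon/d$. Let $X,X'$ be independent copies of $J+E_m$, or of $J+\widehat E_1$. Then
\[
\liminf_{d\to\infty}\Prob\big(\operatorname{dist}(\lambda,\sigma(X'))>\tfrac14\text{ for some }\lambda\in\sigma(X)\big)>0 .
\]
For $X=J+\widehat E_1$ and any $\delta_d\to0$, the probability that $\sigma(X)\subset\{||z|-1|<\delta_d\}$ tends to $0$.
\end{proposition}

\begin{proof}
Let $E=E_m$. Since $\operatorname{adj}(zI-J)=\sum_{k=0}^{d-1}z^{d-1-k}J^k$,
\[
\det(zI-J-E)=z^d-\sum_{\substack{i,j\ge0\\ i+j<d}}E_{d-i,1+j}\,z^{i+j}+z^d\sum_{k\ge2}(-1)^kc_k .
\]
Let $0<|z|\le r<1$. All singular values of $zI-J$ but one are at least $1-r$, and $|z|^{2d}\|R\|_F^2\le(1-r^2)^{-2}$. Extracting the largest factor from each monomial of $e_k(R^\dagger R)$, we get from~\eqref{eq:minors} that
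\[
\tau^{-2}\,\E\Big|z^d\sum_{k\ge2}(-1)^kc_k\Big|^2\le\frac1{(1-r^2)^2}\sum_{k\ge2}k\Big(\frac{\tau^2d}{(1-r)^2}\Big)^{k-1}\longrightarrow0 .
\]
Hence $-\tau^{-1}\det(zI-J-E)$ converges in law, locally uniformly in the unit disk, to
\[
F_m=\frac1{\sqrt m}\sum_{l=1}^mf_l\,g_l,\qquad\text{or}\qquad F_\infty=\sum_{i,j\ge0}G_{ij}z^{i+j}.
\]
Here $f_l,g_l$ are independent power series with i.i.d.\ $\mathcal{CN}(0,1)$ coefficients. The matrix $\widehat E_1$ is $E_1$ times a scalar that tends to $1$, and its $c_k$ vanish for $k\ge2$. So it has the same limit $F_1$.

With positive probability, $|F_m-z|<1/4$ on $\{|z|\le1/2\}$. By Rouch\'e's theorem, such a function has a zero in $\{|z|<1/4\}$. With positive probability, $|F_m-1|<1/4$ on $\{|z|\le1/2\}$, and such a function has no zero there. Both conditions are open, which proves the first assertion. The series $f_1$ almost surely has a zero in the unit disk~\cite{PV}. The second assertion therefore follows from Hurwitz's theorem.
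\end{proof}

Here $\Area_\tau(J)\le\pi+o(1)$, while $\E\,\W^2(\mu_X,\nu)$ stays bounded away from zero for every deterministic choice of $\nu$. So Theorem~\ref{thm:main} has the right order for each fixed rank, and its mean square cannot be replaced by a maximum.

\section{Application to normalized sampling}
\label{sec:normalized}

\subsection{A length--area inequality}

We join each normalized sampler to its Gaussian counterpart by an entire family. Write $\hat{\pmb u}_j=\pmb u_j/\|\pmb u_j\|$ and $\hat{\pmb v}_j=\pmb v_j/\|\pmb v_j\|$. For $w\in\C$, put
\begin{align}
E(w)&=\epsilon\sum_{j=1}^mr_j^{\,w}\,\hat{\pmb u}_j\hat{\pmb v}_j^\dagger,& r_j&=\|\pmb u_j\|\|\pmb v_j\|/d,& &(m\le d),\label{eq:famm}\\
E(w)&=\tau\,r^{\,w-1}G,& r&=\|G\|/(2\sqrt d),& &(m=\infty).\label{eq:faminf}
\end{align}
In both cases $E(0)=\widehat E_m$ and $E(1)=E_m$. By invariance under phases, the law of the function $E(\cdot)$ is unchanged by imaginary translations of $w$. For $z\notin\sigma(A)$ and real $x$, put
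\[
\psi_z(x)=\E\log|\det(I-R(z)E(x))|^2 .
\]
The positive part of the integrand is integrable, locally uniformly in $x$. Averaging over a global phase of $E(x)$ shows that $\psi_z\ge0$. Thus $w\mapsto\psi_z(\Re w)$ is finite and subharmonic, so $\psi_z$ is convex.

\begin{lemma}\label{lem:la}
Let $\beta(z)=\psi_z'(1-)-\psi_z'(0+)$. Then
\[
\E\,\W^2(\mu_{A+\widehat E_m},\mu_{A+E_m})\le\frac1{4\pi}\int_\C\beta(z)\,d^2z .
\]
\end{lemma}

\begin{proof}
Off a discrete set, the eigenvalues of $A+E(w)$ are locally given by $d$ holomorphic functions $\lambda_j(w)$. For almost every $y\in(0,1)$, we can follow them from $iy$ to $1+iy$. This gives
\[
\W^2(\mu_{A+E(iy)},\mu_{A+E(1+iy)})\le\int_0^1\sum_j|\lambda_j'(x+iy)|^2\,dx .
\]
The expectation of the left side does not depend on $y$. Integrate over $y\in(0,1)$ and change variables by $z=\lambda_j(w)$. The right side becomes at most $\int Z(z)\,d^2z$, where $Z(z)$ counts the zeros of $w\mapsto\det(zI-A-E(w))$ in the open unit square, with multiplicity. The expected zero measure of this function is $\frac1{4\pi}\Delta_w\psi_z(\Re w)$. Hence $\E Z(z)=\beta(z)/(4\pi)$.
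\end{proof}

\subsection{Concentration behavior}

\begin{theorem}[Spectral Concentration, Normalized Sampling]\label{thm:normalized}
Let $d\ge3$, $A\in\C^{d\times d}$ and $\epsilon>0$, and let $1\le m\le d$ or $m=\infty$. With $\tau$ as in~\eqref{eq:norm},
\[
\E\,\W^2(\mu_{A+\widehat E_m},\nu_m)\le C\,\Area_\tau(A).
\]
The second assertion of Theorem~\ref{thm:main} holds for $\widehat E_m$ as well.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:la}, it is enough to show that $\beta\le C$ everywhere, and that $\beta\le Ca^2$ where $a\le c$.

\medskip\noindent(1) \textbf{The uniform bound for $m\le d$.} Put $\ell_j=\log r_j$. These variables are i.i.d.\ and independent of the unit vectors. The logarithmic moments of the gamma law give $|\E\ell_j|+\E\ell_j^2\le C/d$. We have $\psi_z(x)=\E\,\Xi(x\ell_1,\ldots,x\ell_m)$, where $\Xi$ is the convex function
\[
\Xi(y)=\E\log\Big|\det\Big(I-\epsilon\sum_je^{y_j}R\,\hat{\pmb u}_j\hat{\pmb v}_j^\dagger\Big)\Big|^2 .
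\]
Let $\zeta_j=\epsilon\,\hat{\pmb v}_j^\dagger(zI-A-\epsilon\sum_{l\ne j}e^{y_l}\hat{\pmb u}_l\hat{\pmb v}_l^\dagger)^{-1}\hat{\pmb u}_j$. The matrix determinant lemma, and Jensen's formula in the phase of $\hat{\pmb u}_j$, give
\[
\partial_j\Xi=2\,\Prob\big(2y_j+\log|\zeta_j|^2>0\big).
\]
Given the other vectors, $|\zeta_j|^2$ is a multiple of a $\mathrm{Beta}(1,d-1)$ variable. So the density of $\log|\zeta_j|^2$ is at most $\max_{0\le b\le1}(d-1)b(1-b)^{d-2}\le1$. Thus $\partial_j\Xi$ lies in $[0,2]$ and is $4$-Lipschitz in $y_j$. Replacing the $j$-th argument of $\partial_j\Xi$ by $0$ makes it independent of $\ell_j$. Hence, for $0\le x\le1$,
\[
|\psi_z'(x)|=\Big|\sum_j\E\big[\ell_j\,\partial_j\Xi(x\ell)\big]\Big|\le m\big(2|\E\ell_1|+4\E\ell_1^2\big)\le\frac{Cm}d\le C .
\]

\medskip\noindent(2) \textbf{The uniform bound for $m=\infty$.} Let $\theta_i$ be the logarithms of the moduli of the eigenvalues of $\tau RG$. Put $n(\delta)=\#\{i:|\theta_i|\le\delta\}$ and $\ell=\log r$. Jensen's formula gives $\psi_z(x)=2\E\sum_i((x-1)\ell+\theta_i)_+$, so that $\beta\le2\E[\,|\ell|\,n(|\ell|)]$.

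Similarly, $h(u):=\E\log|\det(I-e^u\tau RG)|^2=2\E\sum_i(u+\theta_i)_+$. Therefore
\[
2\delta\,\E n(\delta)\le h(2\delta)+h(-2\delta)-2h(0).
\]
By~\eqref{eq:equiv}, we have $0\le h-h_0\le1$, where $h_0(u)=\max_{t\ge0}[\sum_i\log(1+t\kappa_i)-t]$ and $\kappa_i=e^{2u}k_i$. The maximizer $t(u)$ is continuous, and $h_0'=2t$. Where $t>0$, it solves $\sum_i\kappa_i/(1+t\kappa_i)=1$. By the Cauchy--Schwarz inequality,
\[
t'(u)=2\,\frac{\sum_i\kappa_i/(1+t\kappa_i)^2}{\sum_i\kappa_i^2/(1+t\kappa_i)^2}\le2d .
\]
So $h_0''\le4d$, and the choice $\delta=d^{-1/2}$ gives $\delta\,\E n(\delta)\le9$. We have $\E\ell^2\le C$, since $\E r\le C$ and $r^2\ge\|G\|_F^2/(4d^2)$. By~\eqref{eq:LR}, $\Prob(|\ell|>\delta)\le Ce^{-cd^{1/4}}$. Hence
\[
\beta\le2\delta\,\E n(\delta)+2d\,\big(\E\ell^2\cdot\Prob(|\ell|>\delta)\big)^{1/2}\le C .
\]

\medskip\noindent(3) \textbf{Decay away from the pseudospectrum.} Since $\psi_z$ is convex and nonnegative, $\beta\le\psi_z(-1)+\psi_z(2)$. Fix $x\in\{-1,2\}$ and write $E(x)=\sum_j\varsigma_j\hat{\pmb u}_j\hat{\pmb v}_j^\dagger$. For finite $m$ this is~\eqref{eq:famm}. For $m=\infty$ we use the singular value decomposition, with independent Haar frames. In both cases the weights $\varsigma_j$ are independent of the unit vectors. The two vectors in each pair are independent and uniform, and the phases of the $\hat{\pmb u}_j$ can be rotated independently. Moreover, for $k\le d$,
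\begin{equation}\label{eq:weights}
\E\,e_k(\varsigma^2)\le\frac{(C\tau^2d^2)^k}{k!},\qquad \E\Big(\sum_j\varsigma_j^2\Big)^2\le C\tau^4d^4 .
\end{equation}
For finite $m$, this follows from independence, from $m\epsilon^2=\tau^2d^2$, and from $\E r_1^{4x}\le C$, which holds because $d\ge3$. For $m=\infty$, the sum $\sum_j\varsigma_j^2$ is at most $16\tau^2d^4/\|G\|_F^2$ if $x=-1$, and at most $\tau^2\|G\|^4/4$ if $x=2$. Then~\eqref{eq:weights} follows from $e_k\le e_1^k/k!$ and the standard bounds $\E\|G\|_F^{-2k}\le(d^2-k)^{-k}$ and $\E\|G\|^{4k}\le(Cd)^{2k}$.

The independent phases give $\E\|{\wedge^kE(x)}\|_F^2\le\E\,e_k(\varsigma^2)$. Since $k!\binom dk\ge(d/e)^k$, formula~\eqref{eq:minors} yields $\E|c_k|^2\le(Ca)^k$. Averaging over the phases, and then using~\eqref{eq:sphere} twice, also gives
\[
\E|c_1|^4\le2\,\E\Big(\sum_j\varsigma_j^2\,|\hat{\pmb v}_j^\dagger R\hat{\pmb u}_j|^2\Big)^2\le\frac{8\|R\|_F^4}{d^4}\,\E\Big(\sum_j\varsigma_j^2\Big)^2\le Ca^2 .
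\]
Let $b=\sum_{k\ge1}|c_k|$. The average of $\log|\det(I-e^{i\theta}RE(x))|^2$ over $\theta$ is zero if $b<1$, and it is always at most $2b$. Therefore, for $a\le c$,
\[
\psi_z(x)\le2\,\E\big[b\,\mathbf 1_{\{b\ge1\}}\big]\le2\,\E(2|c_1|)^4+2\,\E\Big(2\sum_{k\ge2}|c_k|\Big)^2\le Ca^2 .\qedhere
\]
\end{proof}

For a rank-$1$ sample of norm $\epsilon$, the law $\nu_1$ is supported in $\Sigma_{\epsilon/d}(A)\subset\sigma_{\epsilon/\sqrt d}(A)$. The full-rank sample with the same Frobenius pseudospectrum has norm $2\epsilon/\sqrt d$. Samplers of different ranks should therefore be compared at equal entry variance.

\section{Conclusion and future work}
\label{sec:conclusion}

Under complex Gaussian sampling of any rank, the spectrum of any matrix follows the explicit law $\nu_m$, with a total squared error bounded by a pseudospectral area. The same is true of the normalized samplers of~\cite{GS} in the range stated in Theorem~\ref{thm:normalized}.

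The exact formulas in our proof need complex Gaussian variables, and we do not know whether~\eqref{eq:main} holds without a logarithmic loss for real or discrete noise. Noise with prescribed singular values and Haar singular vectors is another natural case. It would also be useful to replace Markov's inequality in Theorem~\ref{thm:main} by an exponential tail bound.

\appendix

\section{Proof of Lemma~\ref{lem:mart}}
\label{app:mart}

We may assume that the mass is one. We use Lions' lifting of functions of measures to a Hilbert space, together with the regularization of Lasry and Lions~\cite{LL}.

\subsection*{Step 1: A smooth substitute for the squared distance}
Let $\mathbb T=\mathbb R/\mathbb Z$, and regard $\mathscr H=L^2(\mathbb T^3;\C)$ as a real Hilbert space of random variables. The underlying space has no atoms. Hence, for $X\in\mathscr H$ and any law $\sigma$ with finite second moment, the infimum of $\|X-Y\|$ over $Y$ of law $\sigma$ equals $\W(\operatorname{law}X,\sigma)$. (This is clear when $X$ takes finitely many values, and follows in general by approximation.) The functions
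\[
f(Y)=\inf_{\operatorname{law}Z=\rho_0}\|Y-Z\|^2,\qquad F(X)=\sup_{Y\in\mathscr H}\big[f(Y)-2\|Y-X\|^2\big]
\]
therefore depend only on the laws of their arguments, and $f=\W^2(\cdot,\rho_0)$. The inequality $(p+q)^2-2q^2\le2p^2$ gives $f\le F\le2f$.

The function $F(X)+2\|X\|^2$ is a supremum of affine functions, so it is convex. Also,
\[
F(X)-2\|X\|^2=\sup_Y\big[(f(Y)-\|Y\|^2)-\|Y-2X\|^2\big].
\]
Here $f(Y)-\|Y\|^2$ is an infimum of affine functions, so the bracket is jointly concave in $(X,Y)$. Thus $F(X)-2\|X\|^2$ is concave. Both functions are locally bounded, so they have subgradients and supergradients, respectively. Comparing these at a point $X$ gives a unique $\xi_X\in\mathscr H$ such that
\begin{equation}\label{eq:C11}
|F(X')-F(X)-\langle\xi_X,X'-X\rangle|\le2\|X'-X\|^2\qquad\text{for all }X'\in\mathscr H .
\end{equation}

\subsection*{Step 2: One martingale step}
Let $\rho'$ be a random probability measure whose mean $\rho$ has finite second moment. We claim that
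\begin{equation}\label{eq:onestep}
\E F(\rho')\le F(\rho)+4\,\E\,\W^2(\rho,\rho').
\end{equation}
Realize $\rho'=\rho'_\omega$ with $\omega\in\mathbb T$, and choose optimal couplings measurably in $\omega$~\cite[Corollary 5.22]{Vi}. Disintegrating them gives measurable functions $X(t_1)$ and $X'(t_1,t_2,\omega)$ such that $X$ and $X'_\omega:=X'(\cdot,\cdot,\omega)$ form an optimal coupling of $\rho$ and $\rho'_\omega$, for almost every $\omega$. Regard $X$, $X'$ and each $X'_\omega$ as elements of $\mathscr H$. Then $\|X'-X\|^2=\E\,\W^2(\rho,\rho')$.

Translations of the third coordinate are isometries of $\mathscr H$ that preserve $F$ and fix $X$. By uniqueness they fix $\xi_X$, which therefore does not depend on the third coordinate. Apply~\eqref{eq:C11} to $X'_\omega$ and integrate over $\omega$:
\[
\E F(\rho')\le F(\rho)+\langle\xi_X,X'-X\rangle+2\|X'-X\|^2 .
\]
As a function of all three variables, $X'$ has law $\E\rho'=\rho$. Hence $F(X')=F(X)$, and~\eqref{eq:C11} gives $\langle\xi_X,X'-X\rangle\le2\|X'-X\|^2$. This proves~\eqref{eq:onestep}.

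Apply~\eqref{eq:onestep} conditionally on $\mathcal F_{j-1}$ and sum over $j$. The lemma follows, since $F(\rho_0)=0$ and $F(\rho_k)\ge\W^2(\rho_0,\rho_k)$.\qed

\section{Proof of Lemma~\ref{lem:logdet}}
\label{app:logdet}

The function $\varphi$ is smooth, plurisubharmonic, and invariant under left and right unitary multiplication. We may take $M=\operatorname{diag}(\sqrt{x_i})$ and write $\varphi=\varphi(x)$. By continuity, it is enough to prove the lemma when all $x_i>0$.

For $x\in[0,\infty)^n$, let $T$ be the maximizer in part (1), and put $w_i=\xi_i/(x_i+T)$. Then $\sum_iw_i\le1$, with equality when $T>0$. The subscript $0$ in $\E_0$ and $\Prob_0$ means that $x_1$ has been replaced by $0$.

\subsection*{Step 1: Two descriptions of one law}
In this step, set $x_1=0$, so that $T>0$. The map $(w,t)\mapsto(w_i(x_i+t))_i$, defined for $w$ in the simplex and $t>0$, has Jacobian $\sum_lw_l\prod_{i\ne l}(x_i+t)$. Hence $(w,T)$ has density
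\begin{equation}\label{eq:joint}
e^{-\sum_ix_iw_i}\sum_{l=1}^nw_l\,q_l(t),\qquad q_l(t)=e^{-t}\prod_{i\ne l}(x_i+t),
\end{equation}
with respect to $dw_1\cdots dw_{n-1}\,dt$.

Let $\pmb p$ be a unit normal to the last $n-1$ columns of $M+G$. We claim that $(|p_i|^2)_i$ has the law of $w$. This is trivial for $n=1$. For $n\ge2$, the computation is of the Kac--Rice type used in~\cite{Fy}. Write an $n\times(n-1)$ matrix as $\binom{\pmb b^\top Z}{Z}$ with $Z$ square. The Jacobian of this parametrization is $|\det Z|^2$. By unitary invariance, Lebesgue measure on these matrices is therefore a constant times $|\det Z|^2\,dZ\,d\pmb p$. Here $d\pmb p$ is the uniform law of the normal line, and $Z$ lists the columns in an orthonormal basis of $\pmb p^\perp$.

Let $M'$ consist of the last $n-1$ columns of $M$, and let $N$ be its projection onto $\pmb p^\perp$. It follows that $\pmb p$ has density
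\[
\frac1{(n-1)!}\,e^{-\|\pmb p^\dagger M'\|^2}\,\E|\det(N+G')|^2
\]
with respect to $d\pmb p$, where $G'$ is standard Gaussian of size $n-1$. The constant is fixed by the case $M'=0$. We have $\|\pmb p^\dagger M'\|^2=\sum_ix_i|p_i|^2$, and the matrix determinant lemma gives
\[
\det(N^\dagger N+tI)=\prod_{i\ge2}(x_i+t)\Big(1-\sum_{l\ge2}\frac{x_l|p_l|^2}{x_l+t}\Big)=\sum_{l=1}^n|p_l|^2\prod_{i\ne l}(x_i+t).
\]
Under $d\pmb p$, the vector $(|p_i|^2)_i$ has constant density $(n-1)!$ on the simplex. By~\eqref{eq:second}, its actual density is therefore the integral of~\eqref{eq:joint} over $t$. This proves the claim.

\subsection*{Step 2: Proof of (1)}
Return to $x_1>0$. The law of $\pmb p$ does not depend on $x_1$. Given the last $n-1$ columns, $|\det(M+G)|$ is their volume times $|\sqrt{x_1}\,\bar p_1+\gamma|$, with $\gamma\sim\mathcal{CN}(0,1)$. By Jensen's formula, $\E\log|\sqrt y+\gamma|^2=\E\log\max\{y,|\gamma|^2\}$, which has derivative $(1-e^{-y})/y$. Step 1 now gives
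\[
\partial_1\varphi(x)=\E\,\frac{1-e^{-x_1|p_1|^2}}{x_1}=\int_0^1e^{-x_1y}\,\Prob_0(w_1>y)\,dy .
\]

For $0<y<1$, let $t_y$ be the least $t\ge0$ with $\sum_{l\ge2}\xi_l/(x_l+t)\le1-y$. It depends on neither $\xi_1$ nor $x_1$. We claim that $w_1>y$ if and only if $\xi_1>y(x_1+t_y)$. If $w_1>y$, then $\sum_{l\ge2}w_l<1-y$, so $T\ge t_y$, and the inequality follows. Conversely, suppose that $\xi_1>y(x_1+t_y)$. If $T\le t_y$, then $w_1>y$ directly. If $T>t_y$, then $w_1=1-\sum_{l\ge2}w_l>y$. The claim holds for all $x_1\ge0$, and $\xi_1$ is exponential, so
\begin{equation}\label{eq:tilt}
\Prob(w_1>y)=e^{-x_1y}\,\Prob_0(w_1>y).
\end{equation}
Hence $\partial_1\varphi=\E w_1$, and by symmetry $\partial_i\varphi=\E w_i$ for every $i$. By the envelope theorem, the right side of (1) has the same partial derivatives. Both sides equal $n\log s+o(1)$ when all $x_i=s\to\infty$. This proves (1).

\subsection*{Step 3: Proof of (2)}
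The lower bound follows from (1), because an expected maximum is at least the maximum of the expectations. For the upper bound, apply the integration by parts formula $\E[(\xi_i-1)h]=\E[\xi_i\,\partial h/\partial\xi_i]$ to $h=\log(x_i+T)$. The variable $T$ is a locally Lipschitz function of $\xi$, and $T\le\sum_i\xi_i$. On $\{T>0\}$,
\[
\frac{\partial T}{\partial\xi_i}=\frac{(x_i+T)^{-1}}{\sum_l\xi_l(x_l+T)^{-2}} .
\]
Summing over $i$ gives $\E\sum_i(\xi_i-1)\log(x_i+T)=\Prob(T>0)$. Therefore
\[
\varphi(x)=\E\Big[\sum_i\log(x_i+T)-T\Big]+\Prob(T>0).
\]
Finally, $\Prob(T>0)=\Prob(\sum_i\xi_i/x_i>1)\le\E(\sum_i\xi_i/x_i)^2\le2\alpha^2$.

\subsection*{Step 4: Proof of (3)}
We have $\E\log|\det(M+\sqrt s\,G)|^2=n\log s+\varphi(x/s)$. By the heat equation, its derivative at $s=1$ is $\tr L$. Thus
\begin{equation}\label{eq:trace}
\tr L=n-\sum_ix_i\,\E w_i=\sum_i\E(\xi_i-x_iw_i)=\E\Big[T\sum_iw_i\Big]=\E T .
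\end{equation}

Next we bound $\|L\|$. The bracket in (1) is jointly concave in $(x,t)$, so $\varphi(x)$ is concave. It is also symmetric. By Schur's majorization theorem, its value does not decrease when the squared singular values of a matrix are replaced by its squared column norms. Let $B$ have columns $\pmb b_j$. By Jensen's inequality, the average of $\varphi(M+\zeta B)$ over $|\zeta|=\delta$ is at most $\varphi\big((x_j+\delta^2\|\pmb b_j\|^2)_j\big)$. Comparing the terms of order $\delta^2$, the Levi form in the direction $B$ is at most $\sum_j\|\pmb b_j\|^2\,\E w_j$. Hence $\|L\|\le\max_j\E w_j$.

By symmetry, it remains to prove that $\E w_1\cdot\E T\le2$. We have $\E w_1\le\E_0w_1$ by~\eqref{eq:tilt}, and $\E T\le\E_0T$ because $T$ is nonincreasing in $x_1$. So we may set $x_1=0$ and use~\eqref{eq:joint}.

Let $\bar t_l$ and $\bar s_l$ be the first and second moments of the normalized density $q_l$. This density is log-concave, so $\bar t_l^{\,2}\le\bar s_l\le2\bar t_l^{\,2}$ by~\eqref{eq:logconcave}. The function $(x_l+t)q_l(t)$ does not depend on $l$. After normalization, its mean is
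\[
\bar t=\frac{x_l\bar t_l+\bar s_l}{x_l+\bar t_l}\in[\bar t_l,\,2\bar t_l].
\]
Thus every $\bar t_l$ lies in $[\bar t/2,\bar t\,]$. By~\eqref{eq:joint}, $\E_0[T\mid w]$ is a convex combination of the $\bar t_l$, so it lies in the same interval. Since $w_1T=\xi_1$ when $x_1=0$,
\[
1=\E_0[w_1T]\ge\frac{\bar t}2\,\E_0w_1\ge\frac12\,\E_0T\cdot\E_0w_1 .
\]

\subsection*{Step 5: Proof of (4)}
We may assume that $\alpha\le1/2$. Put $S_t=\sum_i\xi_i/(x_i+t)$ and $v_t=\sum_i(x_i+t)^{-2}\le\alpha^2$. Then $\E S_t\le1/2$ and $\E(S_t-\E S_t)^4\le9v_t^2$. Also, $T>t$ exactly when $S_t>1$. By~\eqref{eq:trace} and Markov's inequality,
\[
\tr L=\int_0^\infty\Prob(S_t>1)\,dt\le144\,\alpha^2\int_0^\infty v_t\,dt=144\,\alpha^3\le72\,\alpha^2 .
\]
This completes the proof of Lemma~\ref{lem:logdet}.\qed

\end{document}
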